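# The worst-case rate of a limited memory BFGS-type method with fixed memory $m\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao, Wei and Wang proved that their limited memory BFGS-type method, which uses function values and a weak Wolfe–Powell line search, converges R-linearly on uniformly convex functions. We determine how the rate depends on the condition number. Suppose that $M_1I\preceq\nabla^2f\preceq M_2I$ on $\mathbf R^n$, let $\kappa=M_2/M_1$, and take the basic matrix $I/M_2$. With memory $m$, the convergence factor is at most $1-c/(m\kappa^{3/2})$, where $c>0$ depends only on the line search constants. For every fixed $m\ge2$ and $n\ge3$, the exponent $3/2$ is attained by admissible steplengths. We also show that the function values converge to the minimum on every twice continuously differentiable convex function with a bounded level set. For $m\ge2$ and $n\ge3$, this can fail if the gradient is only Lipschitz continuous.

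*Keywords:* Unconstrained optimization; Limited memory BFGS method; Modified quasi-Newton equation; Global convergence; Worst-case complexity

## 1. Introduction

We study the problem
$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable, with gradient $g$ and minimum value $f^*$. The Hessian, when it exists, is denoted by $G$, and we write $f_k=f(x_k)$, $g_k=g(x_k)$.

For large $n$, a standard choice is the limited memory BFGS (L-BFGS) method [2,3], which keeps only the last $m$ correction pairs. Xiao, Wei and Wang [1] combined it with the quasi-Newton equation of Wei, Li and Qi [4], which also uses function values. Their main theorem [1, Theorem 4.1] assumes that the initial level set is bounded and that $M_1I\preceq G\preceq M_2I$ on it, with $M_1>0$. It asserts that
$$f_k-f^*\le\gamma^k(f_0-f^*)\tag{1.2}$$
for some $\gamma<1$. As in [3], the proof bounds the trace and determinant of each matrix separately. The resulting value of $1-\gamma$ depends on $n$ and is exponentially small in $m$. Li [5] recently removed the dependence on $n$ for a safeguarded L-BFGS method, but that bound also deteriorates exponentially with $m$.

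More is known for full memory. Powell [6] proved that the standard BFGS method converges on convex functions; see also [7]. Explicit factors $1-c/\kappa$, where $\kappa=M_2/M_1$, are given by Jin, Jiang and Mokhtari [8], and rates without uniform convexity by Ding, Jin, Yang and Zhou [9]. For the update of [4], Yuan and Wei [10] obtained convergence on convex functions after replacing the correction by its positive part. On nonconvex functions, BFGS and L-BFGS can fail [11–13].

We analyze the method of [1] without changing it, and obtain the following results.

- If the Hessian bounds hold on $\mathbf R^n$ and the basic matrix is $I/M_2$, then (1.2) holds with
$$\gamma=1-\frac{2\delta(1-\sigma)}{3(2m+1)\kappa^{3/2}},\tag{1.3}$$
where $\delta,\sigma$ are the line search constants. Theorem 4.1 also covers arbitrary basic matrices and, at the cost of logarithmic factors, Hessian bounds on the level set only.
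- The exponent $3/2$ is optimal for every fixed $m\ge2$, $n\ge3$ and all admissible $\delta,\sigma$ (Theorem 5.1). The worst case is taken over functions, starting points and the steplengths that the algorithm allows.
- If $f$ is convex and $C^2$ with a bounded level set, then $f_k\to f^*$. The rate is polynomial if $G$ is Hölder continuous (Theorem 4.1).
- For $m\ge2$ and $n\ge3$, the method can fail on a convex function with a Lipschitz gradient and bounded level sets (Theorem 5.2).

To our knowledge, neither a bound polynomial in $m$ and $\kappa$ nor a matching lower bound was available for this method. Our lower bounds do not cover $m=1$. We do not claim that the dependence on $m$, or the rate for Hölder Hessians, is optimal.

Section 2 collects properties of the modified update. Section 3 states the algorithm and proves a product inequality for its iterates. Section 4 contains the convergence theorem, and Section 5 the examples. Norms are Euclidean or spectral.

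## 2. Modified BFGS update

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The update of [4] is
$$T_k(B)=B-\frac{Bs_ks_k^TB}{s_k^TBs_k}+\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*},\tag{2.1}$$
where
$$y_k^*=y_k+\lambda_ks_k,\qquad\lambda_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}.$$
With $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$ we have
$$s_k^Ty_k^*=2D_{k,k+1}.\tag{2.2}$$
If $f$ is $C^2$, put $h_k(t)=s_k^TG(x_k+ts_k)s_k$ and $\bar h_k=\max_{[0,1]}h_k$. Then
$$s_k^Ty_k=\int_0^1h_k(t)\,dt,\qquad s_k^Ty_k^*=2\int_0^1t\,h_k(t)\,dt.\tag{2.3}$$
Thus $s_k^Ty_k^*$ gives little weight to curvature near the start of the step. The next lemma limits the loss.

**Lemma 2.1.** *If $h_k\ge0$ and $s_k^Ty_k>0$, then*
$$s_k^Ty_k^*\ge(s_k^Ty_k)^2/\bar h_k>0.\tag{2.4}$$
*If also $M_1I\preceq G\preceq M_2I$ on $[x_k,x_{k+1}]$ with $M_1>0$, then*
$$s_k^Ty_k^*\ge\kappa^{-1/2}s_k^Ty_k,\qquad\|y_k\|^2\le M_2\ln(1+2\kappa)\,s_k^Ty_k^*.\tag{2.5}$$

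**Proof.** Substituting $t\ge\bar h_k^{-1}\int_0^th_k$ in (2.3) gives (2.4). Multiplying (2.4) by $s_k^Ty_k^*\ge M_1\|s_k\|^2$ and using $\bar h_k\le M_2\|s_k\|^2$ gives the first part of (2.5). By the Cauchy–Schwarz inequality,
$$\|y_k\|^2\le M_2\Big(\int_0^1\sqrt{h_k}\,dt\Big)^2\le M_2\int_0^1\frac{dt}{t+1/(2\kappa)}\int_0^1\Big(t+\frac1{2\kappa}\Big)h_k\,dt.$$
The first integral equals $\ln(1+2\kappa)$. The second is at most $s_k^Ty_k^*$, because $s_k^Ty_k/\kappa\le M_1\|s_k\|^2\le s_k^Ty_k^*$. $\square$

We also use the following standard facts. If $B\succ0$ and $s_k^Ty_k^*>0$, then $T_k(B)\succ0$ and
$$x^TT_k(B)x=\min_t\,(x-ts_k)^TB(x-ts_k)+\frac{(x^Ty_k^*)^2}{s_k^Ty_k^*},\qquad\frac{\det T_k(B)}{\det B}=\frac{s_k^Ty_k^*}{s_k^TBs_k}.\tag{2.6}$$
Consequently,
$$0\prec B\preceq B'\quad\Longrightarrow\quad T_k(B)\preceq T_k(B')\ \text{ and }\ \frac{\det T_k(B')}{\det T_k(B)}\le\frac{\det B'}{\det B}.\tag{2.7}$$

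## 3. Limited memory BFGS-type method

We state the method of [1] in terms of the Hessian approximations $B_k=H_k^{-1}$.

**Algorithm 3.1** (*L-BFGS-T*).

**Step 0.** Fix $x_0$, a basic matrix $H_0=B_0^{-1}\succ0$, an integer $m\ge1$, and constants $0<\delta<\frac12$, $\delta<\sigma<1$. Put $k=0$.

**Step 1.** Terminate if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ is any number for which
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\tag{3.1}$$
$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{3.2}$$
The value $\alpha_k=1$ must be used whenever it is admissible.

**Step 3.** Put $B_{k+1}=T_k\circ\cdots\circ T_{\max\{0,k-m+1\}}(B_0)$, increase $k$ by one, and return to Step 1.

A sequence obtained in this way is called a *run*. We multiply determinant ratios along the whole run, as Powell [6] did for full memory. This is possible because discarding the oldest pair reduces the determinant by at most a fixed factor.

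**Lemma 3.1.** *Suppose that, for all $j<k$,*
$$0<s_j^Ty_j^*\le L\|s_j\|^2,\qquad\|y_j\|^2\le L\,s_j^Ty_j^*.\tag{3.3}$$
*Then*
$$\prod_{j=0}^{k-1}\frac{\|g_j\|^2\,s_j^Ty_j^*}{(g_j^Ts_j)^2}\le Q^k,\qquad Q=(\|B_0\|+2mL)(1+2L\|H_0\|).\tag{3.4}$$

**Proof.** The vectors $y_j^*$ and $y_j$ have the same component orthogonal to $s_j$. Hence
$$\|y_j^*\|^2\le\|y_j\|^2+(s_j^Ty_j^*)^2/\|s_j\|^2\le2L\,s_j^Ty_j^*.$$
Adding $y_j^*y_j^{*T}/s_j^Ty_j^*$ to a matrix $B\succeq B_0$ therefore increases its norm by at most $2L$, and multiplies its determinant by at most $\Lambda=1+2L\|H_0\|$. Dropping the negative terms in (2.1), we get
$$\|B_j\|\le\|B_0\|+2mL,\qquad\det B_k\le\Lambda^{\min\{k,m\}}\det B_0.\tag{3.5}$$

For $j<m$ we have $T_j(B_j)=B_{j+1}$. For $j\ge m$, put $i=j-m$, $\mathcal T=T_j\circ\cdots\circ T_{i+1}$ and $B'=B_0+y_i^*y_i^{*T}/s_i^Ty_i^*$. Both $T_i(B_0)\preceq B'$ and $B_0\preceq B'$, so repeated use of (2.7) gives
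$$\det T_j(B_j)=\det\mathcal T(T_i(B_0))\le\det\mathcal T(B')\le\Lambda\det\mathcal T(B_0)=\Lambda\det B_{j+1}.$$
Together with (2.6) and (3.5), this yields
$$\prod_{j<k}\frac{s_j^Ty_j^*}{s_j^TB_js_j}\le\Lambda^k.$$
Finally, $s_j^TB_js_j=(g_j^Ts_j)^2/g_j^TH_jg_j\le\|B_j\|(g_j^Ts_j)^2/\|g_j\|^2$. $\square$

## 4. Convergence analysis

We use three assumptions. The third is needed only for the linear rate.

**Assumption 4.1.** The set $\Omega=\{x:f(x)\le f_0\}$ is bounded and convex, and $f$ is convex on it.

**Assumption 4.2.** The Hessian $G$ exists and is continuous on $\Omega$.

**Assumption 4.3.** There are constants $0<M_1\le M_2$ such that, for $x\in\Omega$,
$$M_1I\preceq G(x)\preceq M_2I.\tag{4.1}$$

Put $\Delta_j=f_j-f^*$ and $a_j=-g_j^Ts_j$. The line search gives
$$\delta a_j\le\Delta_j-\Delta_{j+1},\qquad s_j^Ty_j\ge(1-\sigma)a_j.\tag{4.2}$$
Under Assumptions 4.1 and 4.2, induction with (2.4) shows that every $B_j$ is positive definite, so the algorithm is well defined. A finite run ends at a minimizer. We therefore consider infinite runs.

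These two assumptions also imply (3.3) for some $L$ and all $j$. Indeed, the compact set $\{f\le f_1\}$ lies in the interior of $\Omega$, and the $y_j$ are bounded. So there is $L\ge\max_\Omega\|G\|$ with $x_j+y_j/L\in\Omega$ for all $j\ge1$. The function $f(x)-f_{j+1}-g_{j+1}^T(x-x_{j+1})$ is nonnegative on $\Omega$ and has gradient $-y_j$ at $x_j$. Evaluating it at $x_j+y_j/L$ gives
$$0\le D_{j,j+1}-\|y_j\|^2/(2L).$$
By (2.2) and (2.3), this proves (3.3) for $j\ge1$. Enlarging $L$ covers $j=0$.

If (4.1) holds on $\mathbf R^n$, the same argument gives (3.3) with $L=M_2$. Under Assumption 4.3 alone, (2.5) gives it with $L=M_2\ln(1+2\kappa)$.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. For every $m\ge1$ and $H_0\succ0$, every infinite run of Algorithm 3.1 has the following properties.*

*(a) $f_k\to f^*$.*

*(b) If $G$ is Hölder continuous on $\Omega$ with exponent $q\in(0,1]$, then $f_k-f^*=O(k^{-q/(q+2)})$.*

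*(c) If Assumption 4.3 holds, then (1.2) holds for all $k$ with*
$$\gamma=1-\frac{2\delta(1-\sigma)M_1}{\sqrt\kappa\,(\|B_0\|+2mL)(1+2L\|H_0\|)},\qquad L=M_2\ln(1+2\kappa).\tag{4.3}$$
*If (4.1) holds on $\mathbf R^n$, one may take $L=M_2$. With $H_0=I/M_2$ this gives (1.3).*

**Proof.** (a) By (4.2), $a_j\to0$. The functions $h_j$ are nonnegative and equicontinuous on $[0,1]$, and
$$\int_0^1(1-t)h_j(t)\,dt=f_{j+1}-f_j+a_j\le a_j.$$
Hence $\bar h_j\to0$. By (2.4) and (4.2), the $j$th factor in (3.4) is at least $(1-\sigma)^2\|g_j\|^2/\bar h_j$. Convexity gives $\|g_j\|\ge\Delta_j/\operatorname{diam}\Omega$. If the decreasing sequence $\Delta_j$ had a positive limit, the factors would tend to infinity, contradicting (3.4).

(b) Below, $c_1,c_2,\dots$ are positive constants independent of $j$ and $k$. The $h_j$ are uniformly bounded and uniformly $q$-Hölder. Thus $h_j\ge\bar h_j/2$ on an interval of length at least $c_1\bar h_j^{1/q}$, and so $\bar h_j\le c_2(s_j^Ty_j)^{q/(1+q)}$. By (2.4) and (4.2), the $j$th factor in (3.4) is at least
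$$c_3\Delta_j^2(\Delta_j-\Delta_{j+1})^{-q/(1+q)}.$$
The numbers $(\Delta_j-\Delta_{j+1})/\Delta_j^{2+2/q}$, $j<k$, therefore have geometric mean at least $c_4$. Convexity of $t\mapsto t^{-1-2/q}$ and the arithmetic–geometric mean inequality give
$$\Delta_k^{-1-2/q}\ge\sum_{j<k}\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^{2+2/q}}\ge c_4k.$$

(c) Now $\|g_j\|^2\ge2M_1\Delta_j$. Put $t_j=1-\Delta_{j+1}/\Delta_j$. By (2.5) and (4.2), the $j$th factor in (3.4) is at least $2\delta(1-\sigma)M_1/(\sqrt\kappa\,t_j)$. Hence $(\prod_{j<k}t_j)^{1/k}\ge1-\gamma$. As in [8,9], two applications of the mean inequality give
$$\frac{\Delta_k}{\Delta_0}=\prod_{j<k}(1-t_j)\le\Big(1-\frac1k\sum_{j<k}t_j\Big)^k\le\gamma^k.\qquad\square$$

**Remark 4.1.** The factor $\sqrt\kappa$ comes from negative values of $\lambda_k$. Suppose that $\lambda_k$ is replaced by $\max\{\lambda_k,-s_k^Ty_k/(2\|s_k\|^2)\}$, a milder form of the safeguard in [10]. Then (3.3) still holds and $s_k^Ty_k^*\ge s_k^Ty_k/2$. The same proof gives (4.3) with $2$ in place of $\sqrt\kappa$.

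## 5. Worst-case examples

We now show that, for Algorithm 3.1 itself, the power of $\kappa$ cannot be lowered, and that a Lipschitz gradient cannot replace Assumption 4.2. Fix $n\ge3$, $m\ge2$, any constants $\delta,\sigma$ allowed in Step 0, and $M_2>0$. Let $H_0$ be a fixed positive multiple of $I$.

**Theorem 5.1.** *There is $C>0$ with the following property. For every sufficiently large $\kappa$ and every integer $J\ge1$, there are a $C^\infty$ function satisfying (4.1) on $\mathbf R^n$ with $M_1=M_2/\kappa$, and a run of Algorithm 3.1, such that*
$$f_k-f^*\ge\tfrac12(1-C\kappa^{-3/2})^k(f_0-f^*)>0,\qquad0\le k\le J.\tag{5.1}$$

Together with Theorem 4.1(c), this shows that the least $\gamma$ for which (1.2) holds on this whole class is $1-\Theta(\kappa^{-3/2})$. In the worst case, reducing the error by a factor $\epsilon\le1/4$ takes $\Theta(\kappa^{3/2}\ln(1/\epsilon))$ iterations.

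**Theorem 5.2.** *There are a convex function with an $M_2$-Lipschitz gradient and bounded level sets, and an infinite run of Algorithm 3.1, such that $\inf_k\|g_k\|>0$ and $\lim_kf_k>f^*$.*

Both theorems come from one construction. The iterates travel around a horizontal polygon while sinking slowly, as in the nonconvex example of Mascarenhas [12]. We define a family of sequences $(x_k,g_k,f_k)$ and show that each belongs to a uniformly convex function. A fixed point argument then selects one that is a run.

By scaling $f$, we may assume $H_0=I$. We may also assume $n=3$: further variables can enter through $M_2/2$ times their squared norm and start at zero. We identify $\mathbf R^2$ with the *horizontal* plane orthogonal to $e=(0,0,1)^T$.

### 5.1. Parameters and the polygon

Fix $\theta$ with $\delta<\theta<\min\{\sigma,1/2\}$, and put $\tau=\theta/(1-\theta)<1$. We choose, in this order:

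1. a large multiple $N$ of $4$, with $\omega=2\pi/N$ and $c=\cos\omega$;
2. a number $K>0$ with
$$4K\le M_2,\qquad3K\big(1+4/(\theta\sin\omega)^2\big)<1-\sigma;\tag{5.2}$$
3. a large number $R$;
4. a small number $p>0$.

Let $\varepsilon\in(0,p^2]$ be arbitrary, and put
$$\mu=p\varepsilon^2,\qquad r_k=pc^k+\varepsilon.$$
Then $r_k\le2p$, $\mu\le pr_k^2$ and $\mu\le p^5$.

Constants in $O(\cdot)$ and $\asymp$ may depend on $m,\theta,N,K,R$, but not on $k,p,\varepsilon$ or the controls introduced below. The symbol $o(1)$ denotes a quantity made arbitrarily small by taking first $N$ large and then $p$ small (depending on $N,K,R$), uniformly in $k$, $\varepsilon$ and the controls. We write $A\sim B$ for $A=(1+o(1))B$.

The function $W(t)=(\sin^2t+(\tau/4)^2\cos^2t)^{1/2}$ has mean $\bar W\ge2/\pi$ and satisfies $W''+W=(\tau/4)^2W^{-3}>0$. Put
$$Z=\frac{1+\tau}{2\bar W}\,W-\frac\tau2.$$
Then $Z$ is smooth and $\pi$-periodic, has mean $1/2$, and satisfies
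$$Z(0)<0,\qquad Z>-\tau/2,\qquad Z''+Z>-\tau/2.$$
Define
$$\mathbf t_k=(\cos k\omega,\sin k\omega),\qquad\mathbf n_k=(\sin k\omega,-\cos k\omega),\qquad\zeta_k=\varepsilon\omega Z(k\omega),$$
so that $\mathbf n_k^T\mathbf t_j=\sin((k-j)\omega)$.

Let $R_k=R'$ if $N/2$ divides $k$, and $R_k=R$ otherwise. Since $Z(0)<0<\sum_{k=0}^{N-1}Z(k\omega)$, we can choose $R'>R$ with $\sum_{k=0}^{N-1}R_kZ(k\omega)=0$. Also $\sum_{k=0}^{N-1}R_k\mathbf t_k=0$ by symmetry. Hence
$$X_{k+1}=X_k+R_k\mathbf t_k,\qquad\psi_{k+1}=\psi_k+R_k\zeta_k,\qquad X_0=0,\quad\psi_0=0,$$
define $N$-periodic sequences with $X_k=O(1)$ and $\psi_k=O(\varepsilon)$.

We need the following scalar sequences:
$$p_k=pc^k+\sin\omega\sum_{j\ge1}c^{j-1}\zeta_{k-j},\qquad P_k=\zeta_k-c\zeta_{k-1}+p_{k-1}\sin\omega,$$
$$b_k=\tau\omega(r_k+\omega pc^k\sin k\omega),\qquad\nu_k=\zeta_k+b_k,\qquad\chi_k=\nu_{k+1}-2c\nu_k+\nu_{k-1}.$$
Note that $p_k=cp_{k-1}+\zeta_{k-1}\sin\omega$. Summing the series by periods and using $1-c^N\sim N\omega^2/2$, we find $p_k-pc^k\sim\varepsilon$. Therefore
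$$p_k\sim r_k,\qquad P_k\sim\omega r_k,\qquad b_k\sim\tau\omega r_k,\qquad\nu_k\asymp r_k.\tag{5.3}$$

The difference operator defining $\chi_k$ sends $c^k$ to $(c^{-1}-c)c^k$, and sends $c^k\sin k\omega$ to a number of no larger modulus. Taylor expansion of $Z$ then gives
$$\chi_k\sim\omega^3\big[\tau r_k+\varepsilon(Z''+Z)(k\omega)\big],$$
where the bracket is at least $\tau r_k/2$. Moreover,
$$\nu_2-c\nu_1=\tau\omega^2pc^2(\sin2\omega-\sin\omega)+O(\varepsilon).$$
It follows that
$$\chi_k\asymp r_k,\qquad\chi_{k+1}\sim\chi_k,\qquad b_{k+1}\sim b_k,\qquad\chi_k/b_k=o(1),\qquad\nu_2-c\nu_1\sim\chi_1.\tag{5.4}$$

### 5.2. A family of sequences

A sequence of *controls* is a sequence $(U_k,z_k)_{k\ge1}$ in the rectangle
$$\mathcal R=[\tfrac12,\bar U]\times[\underline z,2/\theta],\qquad(\bar U,\underline z)=\begin{cases}(1/(2\theta),\,1),&m=2,\\(7/2,\,3/2),&m\ge3.\end{cases}$$
Given the controls, put
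$$\beta_k=\frac{\chi_kb_kU_k}{z_k},\qquad\xi_k=\frac12\Big(R_k\beta_k-\frac{P_k^2}{KR_k}\Big),\qquad\eta_k=\frac{R_k\beta_k(c-z_k)}{\sin\omega}.$$
Then $\beta_k\asymp r_k^2$ and $\xi_k,\eta_k=O(r_k^2)$. The ratio $P_k^2/\beta_k$ is bounded in terms of $N$ and $\theta$. We take $R$ so large that $\xi_k\ge0$ for all controls.

Define horizontal vectors
$$\Gamma_{k+1}=\tilde p_k\mathbf n_k+(\zeta_k+\xi_k)\mathbf t_k\qquad(k\ge1),$$
where $\tilde p_1=p_1$ and $\tilde p_k=\mathbf n_k^T\Gamma_k+\eta_k$ for $k\ge2$. Since $\tilde p_k-p_k=c(\tilde p_{k-1}-p_{k-1})+O(r_k^2)$, we have
$$\tilde p_k-p_k=O(p^2c^k+\varepsilon^2)=O(pr_k).$$
Thus, for $k\ge2$,
$$\Gamma_{k+1}-\Gamma_k=(P_k+O(pr_k))\mathbf t_k+\eta_k\mathbf n_k.\tag{5.5}$$

*The points with $k\ge2$.* On $\mathbf R^2\times\mathbf R$ consider the quadratic forms
$$\Phi_j(\Gamma,t)=\frac{\|\Gamma\|^2}{2K}+\frac{t^2}{2\mu}+2t\,\Gamma^TX_j-4t^2\psi_j.$$
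For small $p$ they satisfy $\Phi_j\ge\|\cdot\|^2/(4K)$. Put
$$V_k=\frac1{2\mu}+2\Gamma_k^TX_k-4\psi_k,\qquad w_2=1,\qquad w_{k+1}V_{k+1}=w_k(V_k-R_k\nu_k),\tag{5.6}$$
and define
$$\hat g_k=w_k(\Gamma_k,\tfrac12),\qquad x_k=\nabla\Phi_k(\hat g_k)=w_k(X_k+\Gamma_k/K,\;V_k),$$
$$g_k=\hat g_k+\mu x_k,\qquad f_k=\tfrac12g_k^Tx_k.$$
The sequence $w_kV_k$ is positive and decreasing, and
$$w_k=O(1),\qquad w_{k+1}/w_k=1+O(\mu r_k),\qquad g_k/w_k=\Gamma_k+e+O(\mu).\tag{5.7}$$
For $k\ge2$ we normalize the correction pairs by $S_k=s_k/(w_kR_k)$ and $Y_k=y_k^*/(w_kR_k)$. A common rescaling of a pair does not change (2.1).

*The first two points.* Put
$$S_1=\mathbf t_1-\nu_1e,\qquad Y_1=\beta_1\Big(\mathbf t_1+\frac{c-z_1}{\sin\omega}\mathbf n_1\Big),\qquad\bar g=-\frac{e^Tg_2}{\nu_1}S_1.$$
Let $g_1=g_2-\varrho Y_1$, where $\varrho\asymp p^{-3}$ is determined by $\mathbf t_1^Tg_1=\mathbf t_1^T\bar g$. Then
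$$g_1=\bar g+a\mathbf n_1,\qquad\frac a{\|\bar g\|}=\frac{z_1-c}{\sin\omega}+O(p^2)\asymp1.\tag{5.8}$$
Set $g_0=\bar g-(\|\bar g\|^2/a)\mathbf n_1$, so that $g_0^Tg_1=0$. Define $x_1,x_0$ and $f_1,f_0$ by
$$s_1=\varrho S_1,\qquad s_0=-\frac{\|y_0\|^2}{\chi_1^2\|g_0\|^2}\,g_0,\qquad f_i=f_{i+1}-\tfrac12(g_i+g_{i+1})^Ts_i\quad(i=1,0).$$
For $i=0,1$, the vector $y_i^*=y_i$ is horizontal, and
$$\|g_i\|\asymp p^{-1},\qquad\|s_i\|\asymp p^{-3},\qquad s_i^Ty_i\asymp p^{-4}.\tag{5.9}$$
In addition, $s_1^Ty_0=0$ and $s_0^Ty_1=s_0^Tg_2=O(p^{-3})$. We also put $\hat g_i=g_i-\mu x_i$ for $i=0,1$.

For all $j,k\ge0$ let $\hat D_{jk}=D_{jk}-\frac\mu2\|x_j-x_k\|^2$. Expanding the quadratic forms gives
$$\hat D_{jk}=\Phi_k(\hat g_k)-\Phi_j(\hat g_k)+\Phi_j(\hat g_k-\hat g_j),\qquad j,k\ge2.\tag{5.10}$$

**Lemma 5.1.** *For all controls and all $k\ge1$,*
$$S_k=\mathbf t_k+O(r_k),\qquad e^TS_k=-\nu_k,\qquad e^TY_k=O(r_k^2),\tag{5.11}$$
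$$S_k^TY_k=\beta_k+O(pr_k^2),\qquad S_{k+1}^TY_k=\beta_kz_k+O(pr_k^2),\tag{5.12}$$
$$-g_{k+1}^TS_k\sim w_{k+1}b_k,\qquad-g_{k+1}^TS_{k+1}\sim w_{k+1}b_k/\theta.\tag{5.13}$$

**Proof.** Let $k\ge2$. The horizontal part of $S_k$ is
$$\mathbf t_k+(\Gamma_{k+1}-\Gamma_k)/(KR_k)+O(\mu r_k),$$
and its vertical component is $-\nu_k$ by (5.6). In particular, $\mathbf n_k^TS_k=O(r_k^2)$. By (2.2), (5.10) and (5.5),
$$\begin{aligned}s_k^Ty_k^*&=2w_{k+1}^2R_k\xi_k+2\Phi_k(\hat g_{k+1}-\hat g_k)+\mu\|s_k\|^2\\&=w_k^2\big(2R_k\xi_k+P_k^2/K+O(pr_k^2)\big).\end{aligned}$$
This is the first part of (5.12).

Next, $y_k/w_k=\Gamma_{k+1}-\Gamma_k+O(\mu)$ and $\lambda_k=s_k^T(y_k^*-y_k)/\|s_k\|^2=O(r_k)$. Hence
$$e^TY_k=O(r_k^2),\qquad\mathbf n_k^TY_k=\eta_k/R_k+O(pr_k^2).$$
The formula for $S_k^TY_k$ now gives $\mathbf t_k^TY_k=\beta_k+O(pr_k^2)$. Since $\mathbf t_{k+1}=c\,\mathbf t_k-\sin\omega\,\mathbf n_k$, the second part of (5.12) follows. For $k=1$, (5.11) and (5.12) follow directly from the definitions.

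Finally, (5.5), (5.7) and (5.11) give
$$-g_{k+1}^TS_k/w_{k+1}=b_k+O(pr_k),\qquad-g_{k+1}^TS_{k+1}/w_{k+1}=b_{k+1}+P_{k+1}+O(pr_k).$$
Now use (5.3) and $1+1/\tau=1/\theta$. $\square$

### 5.3. The objective function

**Lemma 5.2.** *For all controls there is a $\mu$-strongly convex function $f$ on $\mathbf R^3$, with a $3K$-Lipschitz gradient, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for every $k\ge0$.*

**Proof.** We first show that
$$\hat D_{jk}\ge\|\hat g_j-\hat g_k\|^2/(4K)\qquad(j,k\ge0).\tag{5.14}$$

Fix $k\ge1$ and consider the periodic sequence $j\mapsto\Gamma_{k+1}^TX_j-\psi_j$. Its increment from $j$ to $j+1$ is $R_j\varphi((j-k)\omega)$, where
$$\varphi(t)=-\tilde p_k\sin t+(\zeta_k+\xi_k)\cos t-\varepsilon\omega Z(k\omega+t).$$
The function $\varphi/r_k$ differs from $-\sin t$ by $o(1)$ in the $C^1$ norm. It therefore has exactly two zeros per period, both simple, one near $0$ and one near $\pi$. Also
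$$\varphi(0)=\xi_k\ge0,\qquad\varphi(\omega)=\xi_k-(1+o(1))\omega r_k<0.$$
So on $[\omega,2\pi]$ it is first negative and then nonnegative. The periodic sequence is thus maximal at $j=k+1$. This means that $\Phi_{k+1}(\hat g_{k+1})\ge\Phi_j(\hat g_{k+1})$ for all $j$. By (5.10), (5.14) holds when both indices are at least $2$.

For the other indices we use the identity
$$D_{ik}=D_{ij}+D_{jk}+(g_j-g_k)^T(x_i-x_j),$$
which also holds with hats on $D$ and $g$. For $i=0,1$ we have $D_{i,i+1}=D_{i+1,i}=s_i^Ty_i/2$. By (5.9) and the two relations after it, $D_{ij}\asymp p^{-4}$ for distinct $i,j\in\{0,1,2\}$. Since $\mu\le p^5$, the same holds for $\hat D_{ij}$. For $i\le1$ and $k\ge2$,
$$\hat D_{ik}\ge\hat D_{i2}+(\hat g_2-\hat g_k)^T(x_i-x_2),\qquad\hat D_{ki}\ge\hat D_{2i}+(\hat g_2-\hat g_i)^T(x_k-x_2).$$
The first inner product is $O(p^{-3})$, because $\hat g_k=O(1)$. So is the second, because $g_2-g_i$ is horizontal, while the horizontal part of $x_k$ and the vector $\mu x_k$ are $O(1)$. In all remaining cases with $j\ne k$, the left side of (5.14) is therefore at least a positive multiple of $p^{-4}$. The right side is $O(p^{-2})$. This proves (5.14).

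We finish with the conjugacy argument of Taylor, Hendrickx and Glineur [14]. Put $\hat f_j=f_j-\frac\mu2\|x_j\|^2$ and
$$\Psi(u)=\sup_{j\ge0}\Big\{u^Tx_j-\hat f_j+\frac{\|u-\hat g_j\|^2}{4K}\Big\}.$$
The data are bounded, so $\Psi$ is finite. It is $1/(2K)$-strongly convex, so its conjugate $\Psi^*$ is convex with a $2K$-Lipschitz gradient. By (5.14), the supremum at $u=\hat g_k$ is attained at $j=k$. Hence $x_k\in\partial\Psi(\hat g_k)$, which gives $\nabla\Psi^*(x_k)=\hat g_k$ and $\Psi^*(x_k)=\hat f_k$. Take $f=\Psi^*+\frac\mu2\|\cdot\|^2$. $\square$

### 5.4. Search directions and steplengths

All $s_k^Ty_k^*$ are positive. For any controls, Step 3 therefore defines matrices $B_k\succ0$, and we put $d_k=-B_k^{-1}g_k$.

**Lemma 5.3.** *There are controls for which every $s_k$ is a positive multiple of $d_k$.*

**Proof.** *The first two directions.* For $k=0$ the claim is immediate. Next,
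$$B_1=I-g_0g_0^T/\|g_0\|^2+\chi_1^2\mathbf n_1\mathbf n_1^T.$$
The orthogonal vectors $g_0,g_1$ span the same plane as $\bar g,\mathbf n_1$. Hence $B_1\bar g=(\|\bar g\|^2/\|g_1\|^2)g_1$, and
$$d_1=-(\|g_1\|^2/\|\bar g\|^2)\,\bar g,\tag{5.15}$$
which is a positive multiple of $s_1$. With $\bar e=(e+\nu_1\mathbf t_1)/\sqrt{1+\nu_1^2}$, the unit normal of that plane, we also get
$$B_1-\frac{B_1s_1s_1^TB_1}{s_1^TB_1s_1}=\bar e\bar e^T+\chi_1^2\mathbf n_1\mathbf n_1^T.\tag{5.16}$$

*A recursion within the memory.* Fix $k\ge1$, and abbreviate $\chi=\chi_k$, $b=b_k$, $r=r_k$. The matrix $B_{k+1}$ is built from the pairs $l_0,\dots,k$, where $l_0=\max\{0,k-m+1\}<k$. For $\max\{l_0,1\}\le l\le k$, let $\bar B_l$ be the matrix in this computation just before $Y_lY_l^T/S_l^TY_l$ is added. Then $\bar B_l\succeq0$ and $\bar B_lS_l=0$. Put
$$E_l=\frac{S_{l+1}^T\bar B_lS_{l+1}}{\chi b}\ge0,\qquad F_l=-\frac{e^T\bar B_lS_{l+1}}{\chi},\qquad A_l=e^T\bar B_le.$$
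By Lemma 5.1 and (5.4), the form $\bar B_l+Y_lY_l^T/S_l^TY_l$ has the following matrix in the basis $S_l,S_{l+1},e$, with $(U,z)=(U_l,z_l)+o(1)$:
$$\begin{pmatrix}\chi b\,U/z&\chi b\,U&O(r^2)\\\chi b\,U&\chi b(E_l+Uz)&-\chi F_l+O(r^2)\\O(r^2)&-\chi F_l+O(r^2)&A_l+O(r^2)\end{pmatrix}.$$
For $l<k$, the form $\bar B_{l+1}$ is its Schur complement with respect to the middle entry. From $\mathbf t_{l+2}=2c\,\mathbf t_{l+1}-\mathbf t_l$ and (5.11),
$$S_{l+2}=(2c+O(r))S_{l+1}-(1+O(r))S_l-(\chi_{l+1}+O(r^2))e.$$
Suppose that $A_l=1+o(1)$, and that either $|F_l|\le4$, or $F_l=O(1)$ and $E_l\asymp r^{-2}$. Substituting this expansion in the Schur complement and using $\chi/b=o(1)$, we obtain $A_{l+1}=1+o(1)$ and
$$F_{l+1}=1+\frac{U_lF_l}{E_l+U_lz_l}+o(1),\qquad E_{l+1}=\frac{(U_l/z_l)E_l}{E_l+U_lz_l}+o(1).\tag{5.17}$$

If $l_0\ge1$, then $\bar B_{l_0}=I-S_{l_0}S_{l_0}^T/\|S_{l_0}\|^2$. So $E_{l_0}\asymp r^{-2}$, $F_{l_0}=O(1)$ and $A_{l_0}=1+o(1)$, and (5.17) applies. If $l_0=0$, then $\bar e^TS_2=c\nu_1-\nu_2+O(p^2)\sim-\chi_1$. In this case (5.16) gives $E_1=o(1)$ and $F_1,A_1=1+o(1)$. In both cases,
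$$A_{l_0+1}=1+o(1),\qquad F_{l_0+1}=1+o(1),\qquad E_{l_0+1}\le\bar U/\underline z+o(1).$$

For $m=2$ we have $k=l_0+1$, and hence
$$F_k=1+o(1),\qquad E_k/F_k\le1/(2\theta)+o(1).\tag{5.18}$$

For $m\ge3$, fewer than $m$ applications of (5.17), with $z_l\ge3/2$, give
$$1-o(1)\le F_l\le3+o(1),\qquad E_l\le7/3+o(1)\qquad(l_0<l\le k).\tag{5.19}$$
If $k\ge2$, these bounds hold at $l=k-1$. For this $l$, (5.17) yields
$$\frac{E_k}{F_k}\le\frac{(U_l/z_l)E_l}{E_l+(U_l/z_l)(z_l^2+z_l)}+o(1)\le\frac{7/3}{1+z_l+z_l^2}+o(1)\le\frac{28}{57}+o(1).\tag{5.20}$$
Here we used that the first bound increases with $E_l$ and with $U_l/z_l\le7/3$. The final bound also holds for $k=1$, since then $E_1=o(1)$.

*The fixed point.* Put
$$\hat\alpha_{k+1}=-\frac{e^TB_{k+1}S_{k+1}}{e^Tg_{k+1}}\sim\frac{\chi F_k}{w_{k+1}}>0.\tag{5.21}$$
We want $B_{k+1}S_{k+1}=-\hat\alpha_{k+1}g_{k+1}$. The two sides have the same inner product with $e$. Taking inner products with $S_k$ and $S_{k+1}$ shows that the equation is equivalent to $(\tilde U_k,\tilde z_k)=(U_k',z_k')$, where
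$$\tilde U_k=\frac{S_{k+1}^TY_k}{\chi b},\qquad\tilde z_k=\frac{S_{k+1}^TY_k}{S_k^TY_k},$$
$$U_k'=-\frac{\hat\alpha_{k+1}g_{k+1}^TS_k}{\chi b},\qquad z_k'=\frac{g_{k+1}^TS_{k+1}}{g_{k+1}^TS_k}-\frac{E_k}{U_k'}.$$
By Lemma 5.1,
$$(\tilde U_k,\tilde z_k)=(U_k,z_k)+O(p),\qquad(U_k',z_k')=\Big(F_k,\ \frac1\theta-\frac{E_k}{F_k}\Big)+o(1).$$
By (5.18)–(5.20), the last point is within $o(1)$ of
$$\{1\}\times\Big[\frac1{2\theta},\frac1\theta\Big]\quad(m=2),\qquad[1,3]\times\Big[\frac1\theta-\frac{28}{57},\frac1\theta\Big]\quad(m\ge3).$$
Because $\theta<1/2$, these sets lie in the interior of $\mathcal R$. The map
$$(U_k,z_k)_{k\ge1}\longmapsto\big((U_k,z_k)-(\tilde U_k,\tilde z_k)+(U_k',z_k')\big)_{k\ge1}$$
therefore sends $\mathcal R^{\mathbf N}$ into itself. Each component depends continuously on finitely many controls, so the map is continuous in the product topology.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. At a fixed point, $d_{k+1}=S_{k+1}/\hat\alpha_{k+1}$ for all $k\ge1$. $\square$

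**Lemma 5.4.** *With the controls of Lemma 5.3 and the function of Lemma 5.2, every step satisfies (3.1) and (3.2), and the unit steplength is never admissible. Thus $\{x_k\}$ is a run of Algorithm 3.1.*

**Proof.** For $k\ge2$, (5.13) gives $g_{k+1}^Ts_k/g_k^Ts_k\sim\theta\in(\delta,\sigma)$. This proves (3.2). It also proves (3.1), since $f_k-f_{k+1}\ge-g_{k+1}^Ts_k$ by convexity. For $k=0,1$ the same ratio is $O(p^2)$, and $f_k-f_{k+1}=(\frac12+O(p^2))|g_k^Ts_k|$. Both conditions follow again.

For $k=0,1$, (5.8) and (5.15) give $\|d_k\|^2\le(1+4/(\theta\sin\omega)^2)|g_k^Td_k|$. By (5.2),
$$g(x_k+d_k)^Td_k\le g_k^Td_k+3K\|d_k\|^2<\sigma g_k^Td_k.$$
So the unit step violates (3.2).

For $k\ge2$, let $j=k+1+N/4$. Since $\mathbf n_{j-1}^T\mathbf t_k=1$, we have $g_j^TS_k\sim w_kr_k$. By (5.21), $g_j^Td_k\asymp w_k^2$. On the other hand,
$$D_{kj}\le(g_j-g_k)^T(x_j-x_k)=O(w_k^2r_k).$$
Convexity now gives
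$$f(x_k+d_k)-f_k\ge g_j^Td_k-D_{kj}\asymp w_k^2.$$
So the unit step violates (3.1). $\square$

### 5.5. Proofs of the theorems

**Proof of Theorem 5.1.** Let $v_k=w_kV_k$. By (5.6), $1-v_{k+1}/v_k\asymp\mu r_k$. Thus $x_k$, $g_k$ and $f_k$ tend to zero, and $f^*=0$. For $k\ge2$ we have $f_k=\mu v_k^2(1+O(\mu))$. Also $f_0-f_2=O(p^{-4})$ and $f_2\asymp1/\mu\ge p^{-5}$, so $f_0/f_2=1+O(p)$. Since $\sum_kpc^k=O(p)$, it follows that for small $p$
$$f_k\ge\tfrac34(1-C_1\mu\varepsilon)^kf_0\qquad(k\ge0),$$
with $C_1=O(1)$.

Now fix $p$. Then $\mu\varepsilon=p^{-1/2}\mu^{3/2}$, and varying $\varepsilon$ gives every $\mu\in(0,p^5]$. Choose $\mu=2M_2/\kappa$.

It remains to make $f$ smooth. Convolve it with a smooth, even probability density of small support. The result has Hessian between $\mu I$ and $3KI$. As the support shrinks, it converges uniformly to $f$, together with its gradient. Restore the values and gradients at the distinct points $x_0,\dots,x_J$ by adding affine functions multiplied by fixed smooth cutoffs with disjoint compact supports. These corrections tend to zero in the $C^2$ norm.

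For a sufficiently small support, the corrected function has Hessian between $(\mu/2)I=M_1I$ and $4KI\preceq M_2I$, and the first $J$ unit steps are still rejected. Hence $x_0,\dots,x_J$ begin a run for it. Its minimum value is arbitrarily close to zero, and (5.1) follows. $\square$

**Proof of Theorem 5.2.** Keep $p$ fixed and let $\varepsilon\to0$. Replace each function of Lemma 5.4 by $f(x_2+\cdot)-f_2$, and translate its run accordingly. These convex functions vanish at the origin, and their gradients are $3K$-Lipschitz and uniformly bounded there. Each translated iterate stays bounded as $\varepsilon\to0$. By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence the functions converge locally in $C^1$ and every iterate converges.

For fixed $k$, the quantities $\|s_k\|$, $s_k^Ty_k^*$ and $\alpha_k$ stay between positive constants. The matrices and directions therefore converge to those defined by the limit data. Conditions (3.1) and (3.2) pass to the limit. So does the rejection of the unit step, because for fixed $k$ the margins in Lemma 5.4 are bounded away from zero. We obtain an infinite run for a convex function with a $3K$-Lipschitz gradient.

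In the limit, $w_k=1$ and $r_k=pc^k$. The horizontal parts of the iterates are bounded, and the vertical steps $-R_k\nu_k$ are summable. So the run is bounded, while $g_k\to e$ by (5.7).

Finally, add $\frac K2\operatorname{dist}(x,\mathcal B)^2$ to the function, where $\mathcal B$ is a closed ball containing the run and the points $x_0+d_0$, $x_1+d_1$. The sum is convex and coercive, and its gradient is $4K$-Lipschitz. Values and gradients in $\mathcal B$ are unchanged, and values elsewhere only increase. Hence the sequence is still a run. Its accumulation points have gradient $e\ne0$, so $\lim_kf_k>f^*$. $\square$
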